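\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\Lam}{\mathbf{\Lambda}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\title{Orthogonality for Gibbs samplers: a short proof of\\
dimension-independent convergence under local structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
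\maketitle

\begin{abstract}
We give a short proof of the result of Morzfeld, Tong and Marzouk that the
block Gibbs sampler for a Gaussian distribution converges at a
dimension-independent rate when the covariance matrix or the precision matrix
is block-tridiagonal. One argument covers both cases. The residual after a
Gauss--Seidel sweep is a sum of one vector per block, and under either
hypothesis these vectors are orthogonal in a suitable inner product. The
convergence rate then follows from two applications of Pythagoras' theorem.
The argument also improves both of the original bounds. For block-tridiagonal
covariance matrices, the dependence on the condition number drops from the
fourth power to the first, which is the optimal order.
\end{abstract}

\section{Introduction}
\label{sec:Intro}
We study Gibbs sampling of a Gaussian distribution
\[
p=\N(\bmu,\bC),\qquad \Om=\bC^{-1},
\]
on $\mathbb{R}^n$. The covariance matrix $\bC$ and the precision matrix $\Om$
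have the same condition number, which we call $\kappa$. Our setting is that
\begin{enumerate}[(i)]
\item the $n=mq$ variables form $m$ consecutive blocks of size $q$, which the
sampler updates in the order $1,\dots,m$;
\item at least one of $\bC$ and $\Om$ is block-tridiagonal.
\end{enumerate}
Such distributions appear when a Bayesian inverse problem is localized. The
main result of Morzfeld, Tong and Marzouk \cite[Theorems 3.1 and 3.2]{MTM19}
is that, under (i) and (ii), the sampler converges geometrically at a rate
bounded in terms of $\kappa$ alone.

For Gaussian targets, convergence of the Gibbs sampler reduces to convergence
of the Gauss--Seidel iteration for $\Om$; see, e.g., \cite{GS89,RS97}. The
contraction factor of that iteration is described exactly by the Xu--Zikatanov
identity \cite{XZ02} (see also \cite{Park}), but to use the identity one must
still control the triangular part of $\Om$. For general matrices this costs a
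factor that is logarithmic in the dimension \cite{Oswald94,OZ15}. Sparsity of
$\Om$ removes the factor, and sparse conditional structure also underlies
later dimension-independent results for MALA-within-Gibbs \cite{TMM20} and for
systematic scans of discrete distributions \cite{BR26}. The inverse of a
block-tridiagonal covariance matrix, however, is usually full. For this
harder case, the only earlier proof we know is the one in \cite{MTM19}.

In this paper we answer three questions:
\begin{enumerate}[(a)]
\item Does one argument give the rates for both kinds of local structure
(Section~\ref{sec:Gibbs})?
\item Which parts of the earlier proof become unnecessary
(Section~\ref{sec:Discussion})?
\item Is the resulting dependence on $\kappa$ of the right order
(Section~\ref{sec:Examples})?
\end{enumerate}
Section~\ref{sec:Summary} concludes. The complete proof takes about a page
and is in Appendix~\ref{sec:Proof}. It uses no result from the works cited.

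\section{Gibbs sampling with local structure}
\label{sec:Gibbs}
We write $[\bv]_j$ for the $j$th block of a vector and $\bA_{i,j}$ for the
$(i,j)$th $q\times q$ block of a matrix. A matrix is block-tridiagonal if
$\bA_{i,j}=\bzero$ whenever $|i-j|>1$. The symbol $\|\cdot\|$ stands for the
Euclidean norm and its operator norm, and $\|\bv\|_{\bA}^2=\bv^T\bA\bv$ for
positive definite $\bA$. In particular, $\|\bv\|_{\Om}=\|\bC^{-1/2}\bv\|$. For
symmetric matrices, $\bA\succeq\bB$ means that $\bA-\bB$ is positive
semidefinite.

The sampler starts at a fixed point $\bx^0$. One iteration, or sweep, takes
$\bx^k$ to $\bx^{k+1}$ by redrawing blocks $1,\dots,m$ in turn, each from its
conditional distribution under $p$ given the current values of the other
blocks.

\subsection{One convergence rate for both cases}
\begin{thm}
\label{thm:main}
Assume that $\bC$ or $\Om$ is block-tridiagonal. Then the Gibbs iterates
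$\bx^k$ can be coupled with random vectors $\bz^k\sim\N(\bmu,\bC)$ so that,
for every $k\ge0$,
\begin{equation}
\label{eq:main}
\E\|\bC^{-1/2}(\bx^k-\bz^k)\|^2\le
\beta^k\left(n+\|\bC^{-1/2}(\bx^0-\bmu)\|^2\right),
\end{equation}
where
\[
\beta=\frac{\gamma}{1+\gamma},\qquad \gamma=(\sqrt{\kappa}-1)^2 .
\]
\end{thm}
\noindent
Appendix~\ref{sec:Proof} contains the proof. Since
$1+\gamma=\kappa-2(\sqrt\kappa-1)\le\kappa$, we have $\beta\le1-1/\kappa$.
Since $\|\bv\|^2\le\|\bC\|\,\|\bC^{-1/2}\bv\|^2$, the bound \eqref{eq:main}
gives geometric convergence of every coordinate.

\subsection{Recovering the original bounds}
Theorems 3.1 and 3.2 of \cite{MTM19} bound the left side of \eqref{eq:main} by
\[
\left(\frac{\gamma'}{1+\gamma'}\right)^{k}
n\left(1+\|\bC^{-1/2}(\bx^0-\bmu)\|^2\right),
\]
with $\gamma'=2\kappa^4(1-\kappa^{-1})^2$ for block-tridiagonal $\bC$, and
$\gamma'=\kappa(1-\kappa^{-1})^2$ for block-tridiagonal $\Om$.
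Theorem~\ref{thm:main} implies both statements, with these constants. Indeed,
$n+t\le n(1+t)$ for $t\ge0$, the function $t\mapsto t/(1+t)$ is increasing,
and
\[
(\sqrt\kappa-1)^2=\kappa(1-\kappa^{-1/2})^2\le\kappa(1-\kappa^{-1})^2
\le2\kappa^4(1-\kappa^{-1})^2 .
\]

\section{Discussion of the proof and its sources}
\label{sec:Discussion}
\subsection{The orthogonality}
Let $\Om_U$ be the strictly upper block-triangular part of $\Om$. In matrix
language, the proof rests on the following fact, valid for any symmetric $\bM$:
\begin{equation}
\label{eq:idea}
\text{if $\bM$ and $\bM\Om$ are block-tridiagonal, then
$\Om_U^T\bM\Om_U$ is block-diagonal.}
\end{equation}
The two hypotheses of the theorem correspond to two choices of $\bM$, namely
$\bC$ and a multiple of $\bI$. Thus, even when $\Om$ is full, different block
columns of $\Om_U$ are orthogonal in the inner product given by $\bM$, and
they can be estimated one at a time. Triangular truncation is harmless for a
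single column, because setting entries of a vector to zero cannot increase its
Euclidean norm.

\subsection{Connections with earlier arguments}
The proof in \cite[Appendix B]{MTM19} forms the Gauss--Seidel matrix, derives
a matrix equation for the stationary covariance, and establishes four lemmas.
Two of them bound the blocks of a positive definite matrix and the norm of a
block matrix. The other two treat the precision and covariance cases
separately. The covariance case requires the Woodbury formula, a computation
of each nonzero block of $\bC\Om_U$, and several conversions between norms,
which produce the factor $\kappa^4$. Here a single lemma replaces all of these
steps, and the Gauss--Seidel matrix is never formed.

Several ingredients are borrowed. The coupling by common noise is the one used
in \cite{MTM19}. That paper also observes that $\bC\Om_U$ vanishes above its
first block superdiagonal, which is the closest precursor of \eqref{eq:idea}.
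Bounding the error after a sweep by a multiple of the decrease during the
sweep is classical for Gauss--Seidel, and explains the form
$\gamma/(1+\gamma)$ of the rates in \cite{XZ02,MTM19,BR26}. The use of
$(\lambda-a)(b-\lambda)\ge0$ on the spectrum is familiar from proofs of the
Kantorovich inequality. Our contribution is the orthogonality \eqref{eq:idea},
which we have not seen used for banded covariance matrices, and the common
treatment of the two cases that it allows.

\section{Illustrations}
\label{sec:Examples}
\subsection{Example 1: the order in the condition number is optimal}
Take $m=2$, $q=1$, $\bmu=\bzero$, $\bx^0=(0,1)^T$ and
\[
\Om=\begin{pmatrix}1&-r\\-r&1\end{pmatrix},\qquad
r=\frac{\kappa-1}{\kappa+1}.
\]
Both $\Om$ and $\bC$ are tridiagonal with condition number $\kappa$. The
conditional mean of either variable is $r$ times the other, so
$\E[\bx^k]_2=r^{2k}$. For any coupling with $\bz\sim p$, Jensen's inequality
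gives
\[
\E\|\bx^k-\bz\|_{\Om}^2\ge\|\E\bx^k\|_{\Om}^2\ge(1-r)\,r^{4k}.
\]
Hence \eqref{eq:main} can hold for all $k$ only if
$\beta\ge r^4\ge1-8/(\kappa+1)$. The bound $1-\beta\ge1/\kappa$ is therefore
optimal up to a factor of at most $8$, under either hypothesis.

\subsection{Example 2: a posterior distribution that is not banded}
Other choices of $\bM$ are useful too. Consider a Gaussian prior whose
covariance $\bC_0$ is block-tridiagonal, and observe $\bH\bx$ with Gaussian
noise of diagonal covariance $\bR$. If each observation involves one block
only, then $\Lam=\bH^T\bR^{-1}\bH$ is block-diagonal. The posterior precision
is $\Om=\bC_0^{-1}+\Lam$, and in general neither $\Om$ nor $\bC=\Om^{-1}$ is
banded. Nevertheless $\bC_0\succeq\bC$, and $\bC_0\Om=\bI+\bC_0\Lam$ is
block-tridiagonal. The proof below, with $\bM=\bC_0$, therefore gives
\eqref{eq:main} for the posterior, with $\beta=\gamma/(1+\gamma)$ and
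\[
\gamma\le\|\bC_0\|\,\|\Om\|\le\|\bC_0\|\left(\|\bC_0^{-1}\|+\|\Lam\|\right).
\]

\section{Summary and conclusions}
\label{sec:Summary}
A block-tridiagonal covariance matrix and a block-tridiagonal precision matrix
lead to dimension-independent convergence for the same reason: the
contributions of different block updates to the final residual are orthogonal.
This gives one short proof of both convergence theorems of \cite{MTM19}, with
a common rate $\beta\le1-1/\kappa$. The argument uses the linearity of
Gaussian conditional means and the natural order of the blocks, and we make no
claim about other targets or other orders.

\appendix
\section{Proof of the convergence rate}
\label{sec:Proof}

\subsection{From Gibbs to Gauss--Seidel}
\label{sec:GS}
Completing the square in the $j$th block of $(\bx-\bmu)^T\Om(\bx-\bmu)$ shows
that the Gibbs update of this block is
\[
[\bx]_j\;\leftarrow\;[\bx]_j-\Om_{j,j}^{-1}[\Om(\bx-\bmu)]_j+\xi,
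\qquad \xi\sim\N(\bzero,\Om_{j,j}^{-1}),
\]
with a fresh independent $\xi$ for every update. If two copies of the sampler
use the same $\xi$, their difference $\bv$ changes by the Gauss--Seidel step
$[\bv]_j\leftarrow[\bv]_j-\Om_{j,j}^{-1}[\Om\bv]_j$, after which
$[\Om\bv]_j=\bzero$. The successive differences $\bv^0,\dots,\bv^m$ during one
sweep thus satisfy
\begin{equation}
\label{eq:sweep}
\bd^j:=\bv^j-\bv^{j-1}\ \text{ is supported on block $j$},
\qquad [\Om\bv^j]_j=\bzero,\qquad j=1,\dots,m.
\end{equation}

\subsection{Contraction in one sweep}
\begin{lem}
\label{lem:sweep}
Let $a$ and $b$ be the smallest and largest eigenvalues of $\Om$. Let
$\bM\succeq\bC$ be a symmetric matrix such that $\bM$ and $\bM\Om$ are
block-tridiagonal. Then \eqref{eq:sweep} implies
\[
\|\bv^m\|_{\Om}^2\le\frac{\gamma}{1+\gamma}\,\|\bv^0\|_{\Om}^2,
\qquad \gamma=\|\bM\|\,(\sqrt b-\sqrt a)^2 .
\]
\end{lem}

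\begin{proof}
By \eqref{eq:sweep}, $(\bd^j)^T\Om\bv^j=0$, so Pythagoras' theorem gives
\begin{equation}
\label{eq:decrease}
\|\bd^j\|_{\Om}^2=\|\bv^{j-1}\|_{\Om}^2-\|\bv^j\|_{\Om}^2 .
\end{equation}
Let $\bu^j$ be the vector $\Om\bd^j$ with blocks $j,\dots,m$ set to zero.
Again by \eqref{eq:sweep},
$[\Om\bv^m]_i=[\Om(\bv^m-\bv^i)]_i=\sum_{j>i}[\Om\bd^j]_i$ for every $i$,
that is,
\begin{equation}
\label{eq:residual}
\Om\bv^m=\bu^1+\dots+\bu^m .
\end{equation}

\emph{The vectors $\bu^j$ are $\bM$-orthogonal.} Both $\bd^j$ and
$\Om\bd^j-\bu^j$ vanish on the blocks with index less than $j$. Because
$\bM\Om$ and $\bM$ are block-tridiagonal,
\[
\bM\bu^j=(\bM\Om)\,\bd^j-\bM\,(\Om\bd^j-\bu^j)
\]
vanishes on the blocks with index less than $j-1$. For $i<j$, the vector
$\bu^i$ is supported on these blocks, so $(\bu^i)^T\bM\bu^j=0$.

\emph{Each $\bu^j$ is bounded by $\bd^j$.} Since $\bd^j$ is supported on block
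$j$, we also obtain $\bu^j$ by setting blocks $j,\dots,m$ of
$(\Om-\sqrt{ab}\,\bI)\bd^j$ to zero. Every eigenvalue $\lambda$ of $\Om$
satisfies
\[
(\lambda-\sqrt{ab})^2=(\sqrt b-\sqrt a)^2\lambda-(\lambda-a)(b-\lambda)
\le(\sqrt b-\sqrt a)^2\lambda ,
\]
and therefore
\begin{equation}
\label{eq:size}
\|\bu^j\|_{\bM}^2\le\|\bM\|\,\|(\Om-\sqrt{ab}\,\bI)\bd^j\|^2
\le\gamma\,\|\bd^j\|_{\Om}^2 .
\end{equation}

Now use, in turn, $\bM\succeq\bC$, Pythagoras' theorem for the sum
\eqref{eq:residual}, the bound \eqref{eq:size}, and \eqref{eq:decrease}:
\[
\|\bv^m\|_{\Om}^2=\|\Om\bv^m\|_{\bC}^2\le\|\Om\bv^m\|_{\bM}^2
=\sum_{j}\|\bu^j\|_{\bM}^2\le\gamma\sum_{j}\|\bd^j\|_{\Om}^2
=\gamma\left(\|\bv^0\|_{\Om}^2-\|\bv^m\|_{\Om}^2\right).
\]
Rearranging proves the lemma.
\end{proof}

\subsection{Proof of the main theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\bM=\bC$ if $\bC$ is block-tridiagonal, and $\bM=a^{-1}\bI$ otherwise.
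Either way $\bM$ satisfies the hypotheses of Lemma~\ref{lem:sweep} and
$\|\bM\|=a^{-1}$, so $\gamma=(\sqrt\kappa-1)^2$.

Draw $\bz^0\sim p$ independently of the noise, and run the sampler from
$\bx^0$ and from $\bz^0$ with the same noise. Gibbs updates preserve $p$, so
$\bz^k\sim p$ for all $k$. By Section~\ref{sec:GS}, the lemma applies to the
difference of the two chains in every sweep. Hence
\[
\E\|\bx^k-\bz^k\|_{\Om}^2\le\beta^k\,\E\|\bx^0-\bz^0\|_{\Om}^2
=\beta^k\left(n+\|\bx^0-\bmu\|_{\Om}^2\right),
\]
where the equality holds because $\bC^{-1/2}(\bz^0-\bmu)\sim\N(\bzero,\bI)$.
This is \eqref{eq:main}.
\end{proof}

\end{document}
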